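# What Energy Functions Admit a Multiplicative Bound?

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard guarantee for move-making algorithms and linear programming (LP) rounding on Markov random fields is a multiplicative bound: the output pays the unary cost of an optimal labeling once, and its clique cost at most $B$ times. We determine when such a bound exists. For every finite family of clique potentials, of any arity and with hard constraints allowed, we give three decidable conditions. If they hold, a new rounding procedure provides a finite bound in polynomial time. If one fails, no polynomial-time algorithm has a finite bound, assuming P ≠ NP and, for the third condition, the unique games conjecture. For normalized potentials, which include all distance functions, it follows that one minimum $st$-cut provides a finite bound whenever any polynomial-time algorithm does. For general potentials rounding is stronger: on five labels it can have a finite bound while no move-making algorithm of the usual kind has one.

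## 1 Introduction

Energy minimization for a Markov random field (MRF) asks for a labeling of the variables that minimizes a sum of unary and clique potentials. In most applications the unary potentials come from data and are arbitrary. The clique potentials express a prior and come from a small fixed family. Approximate algorithms are therefore judged by their *multiplicative bound*, which allows a loss on the clique potentials only.

The best understood case is metric labeling. Here multiplicative bounds come from move-making algorithms [5] and from rounding the LP relaxation [7, 15]. Kumar [20] designed moves that mimic complete, interval and hierarchical rounding. He also showed that the bound of a single minimum $st$-cut, the *complete move*, is the submodular distortion of the distance function. He asked which rounding procedures can be matched by moves, and whether the approach extends to other optimization problems.

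These questions lead to a more basic one: which potentials admit a finite multiplicative bound at all? Exact minimization with arbitrary unary potentials has been classified. Kolmogorov and Zabih [17] treated graph cuts with two labels, Takhanov [22] treated hard constraints, and Kolmogorov and Živný [18] treated all potentials. The Potts model already lies on the hard side of this classification. Work on ordinary approximation ratios [9, 10, 19] allows a loss on the unary potentials, and this changes the answer. For example, vertex cover has a ratio of 2 but no multiplicative bound.

In this paper we classify all finite families of potentials (Theorems 1 and 2). We then compare graph cuts with rounding on the tractable side. For normalized potentials the complete move covers every tractable case (Theorem 3). For general potentials there is a rounding procedure that complete, interval, expansion and swap moves cannot match within any factor (Theorem 4). The proofs are given in the appendices.

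## 2 Preliminaries

**Energy Function.** Fix a set $\mathbf L$ of $h$ labels and a finite family $\Gamma$ of potentials. Each $f\in\Gamma$ maps tuples of labels to $\mathbb Q_{\ge0}\cup\{\infty\}$. An energy function over $\Gamma$ on the variables $X_1,\dots,X_n$ has the form

$$Q(\mathbf x)=U(\mathbf x)+V(\mathbf x),\qquad U(\mathbf x)=\sum_u\theta_u(x_u),\qquad V(\mathbf x)=\sum_c w_cf_c(\mathbf x_c).$$

The unary potentials $\theta_u:\mathbf L\to\mathbb Q\cup\{\infty\}$ are arbitrary. Each clique $c$ is a tuple of variables, possibly with repetitions, with $f_c\in\Gamma$ and a rational weight $w_c\ge0$. We use the usual convention $0\cdot\infty=\infty$, and call $V$ the *clique cost*.

Let $r$ be the largest arity in $\Gamma$, and let $f_{\max}$ be the largest finite value of $f$. Let $\kappa$ be the largest ratio between two positive finite values of the same potential, with $\kappa=1$ if there are no such values.

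**Multiplicative Bound.** An algorithm has multiplicative bound $B\ge1$ if, for every energy function over $\Gamma$, its output $\hat{\mathbf x}$ satisfies

$$Q(\hat{\mathbf x})\le U(\mathbf x^*)+B\,V(\mathbf x^*),\tag{1}$$

where $\mathbf x^*$ is an optimal labeling. Our algorithms satisfy (1) for every labeling $\mathbf x^*$. Our hardness results hold even if (1) is required for only one optimal labeling.

**Definable Relations.** Let $Z(f)$ be the set of tuples where $f$ is zero, and $F(f)$ the set where it is finite. For a relation $R$, let $R_{ij}=\{(s_i,s_j):s\in R\}$ be its binary projections, with $i=j$ allowed. For $D\subseteq\mathbf L$, let $\mathrm{id}_D=\{(a,a):a\in D\}$.

A relation is *definable* if it can be built by conjunction and existential quantification from the relations $Z(f)$ and $F(f)$, equality, and arbitrary subsets of $\mathbf L$. We view a binary relation as a bipartite graph. It *spans* a pair $(D,D')$ of nonempty sets if every label of $D$ has a neighbor in $D'$ and every label of $D'$ has a neighbor in $D$.

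A *majority operation* is a map $\mathbf L^3\to\mathbf L$ that returns $a$ whenever two of its arguments equal $a$. We use two standard facts [2, 13]:

- Every definable relation is determined by its binary projections if and only if some majority operation, applied coordinatewise, preserves the generating relations.
- In that case, satisfiability of a conjunction of generating relations can be tested in polynomial time.

**Linear Programming Relaxation.** The relaxation has a distribution $y_u$ on $\mathbf L$ for each variable and a distribution $y_c$ on $F(f_c)$ for each clique. The $i$-th marginal of $y_c$ must equal $y_u$ when $X_u$ is in position $i$ of $c$. The objective is

$$\sum_u\sum_a\theta_u(a)y_u(a)+B\sum_cw_c\sum_sf_c(s)y_c(s).\tag{2}$$

As in [16], we first *prune* the relaxation: label $a$ is removed from $X_u$ if no labeling of finite energy has $x_u=a$.

**Submodular Distortion.** Fix a total order on the labels. The submodular distortion of $f$ is the least $t\ge1$ such that $f\le\bar f\le tf$ for some submodular function $\bar f$ [20]. It is infinite if there is no such $t$.

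## 3 Admissible Potentials

We need a description of what a chain of cliques can express between its two ends. The *basic links* are the pairs of binary relations

$$(Z(f)_{ij},\,F(f)_{ij}),\qquad(F(f)_{ij},\,F(f)_{ij}),\qquad(\mathrm{id}_D,\,\mathrm{id}_{\mathbf L}).$$

They correspond to a clique of weight 1, a clique of weight 0, and a unary cost of 1 outside $D$. A *link* $(Z,F)$ is a componentwise composition of basic links. Given the labels at its two ends, the minimum energy of the corresponding chain is zero exactly on $Z$ and finite exactly on $F$.

We call $\Gamma$ *admissible* if it satisfies the following conditions.

- **(A1)** Every definable relation is determined by its binary projections.
- **(A2)** There is a function $\sigma:\mathbf L^2\to\{-1,0,1\}$ with $\sigma(a,b)=-\sigma(b,a)$ and the following property. If a definable relation contains $(a,a')$ and $(b,b')$ but not $(a,b')$, then $\sigma(a,b)=\sigma(a',b')$. If it also contains $(b,a')$, this common value is nonzero.
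- **(A3)** There is no link $(Z,F)$ with distinct labels $a_0,\dots,a_{q-1}$, $q\ge2$, such that $F$ contains every $(a_i,a_i)$, and $(a_i,a_j)\in Z$ exactly when $j\equiv i+1\pmod q$.

The first two conditions express the known criterion for hard constraints [18, 22], and our treatment of them follows [22, 23]. The third depends on how soft and hard constraints interact.

All three conditions are decidable. For (A1) we enumerate majority operations. For (A2) we can list the definable binary relations, since a nonempty $R$ is definable exactly when it is preserved by every $|R|$-ary operation that preserves the generating relations [11]. For (A3), the links form a finite semigroup.

**Theorem 1.** *If (A1) or (A2) fails, attaining any finite multiplicative bound is NP-hard. If (A3) fails, the same holds under the unique games conjecture.*

As an example, consider the second-order prior $|x_u-2x_v+x_w|$ used in stereo [24], truncated or not, on the labels $0,\dots,h-1$ with $h\ge3$. Fixing $x_v=1$ gives a relation that contains $(0,2)$ and $(2,0)$ but not $(0,0)$. This forces $\sigma(0,2)=0$. The projection on $(x_u,x_v)$ contains $(2,1)$, $(0,0)$ and $(0,1)$ but not $(2,0)$. This forces $\sigma(2,0)\ne0$, so (A2) fails.

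As a second example, the hard constraint $x_u\ne x_v$ on two labels is admissible, and so is the Potts potential. Together they violate (A3).

## 4 Serial Rounding

Let $\Gamma$ be admissible, and say that $a$ *precedes* $b$ if $\sigma(a,b)=1$. Complete rounding removes the mass of each $y_u$ in the order of the labels, and outputs the label being removed at a shared random time. This is not possible here, because precedence can have ties and cycles. Instead we remove the mass of several labels at once. The process resembles the probabilistic serial rule [4], and we call it serial rounding.

A nonempty set of labels is *irreducible* if it cannot be split into two nonempty sets such that every label of the first precedes every label of the second. Every nonempty $D$ has a unique partition into irreducible *layers*, each preceding all later ones. The layers are the strong components of the digraph with an arc from $a$ to $b$ whenever $\sigma(a,b)\ge0$.

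On an irreducible set with at least two labels, there is a coarsest definable equivalence relation that has more than one class (Lemma 3). We call its classes the *parts* of the set. The same lemma shows that a definable relation spanning two irreducible sets either contains their product or *matches* their parts bijectively.

We define a distribution $\mu_D$ on $D$ recursively. If the first layer of $D$ is a single label, $\mu_D$ is concentrated on that label. Otherwise, $\mu_D$ is the average of $\mu_P$ over the parts $P$ of the first layer.

Given a distribution $y$ on $\mathbf L$, define its *trajectory* for $t\in[0,1)$ by

$$y(0)=y,\qquad\frac{d}{dt}y(t)=-\mu_{D(t)},\qquad D(t)=\operatorname{supp}y(t),\tag{3}$$

where the derivative is taken from the right. The trajectory is piecewise linear with at most $h$ pieces. Algorithm 1 stops all trajectories at the same random time. It then selects among the labels that are being removed at that time.

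---
**Algorithm 1** *The serial rounding procedure.*

**input** A feasible solution $\mathbf y$ of the pruned relaxation.

1. Pick $t$ uniformly from $[0,1)$.
2. For each $X_u$, compute $D_u(t)$ from $y_u$ by (3), and set $K_u=\operatorname{supp}\mu_{D_u(t)}$.
3. Call a clique $c$ *intact* if $Z(f_c)_{ij}$ spans $(K_u,K_v)$ whenever $X_u,X_v$ occupy positions $i,j$. Set $R^c=Z(f_c)$ if $c$ is intact, and $R^c=F(f_c)$ otherwise.
4. **while** some $K_u$ has more than one label **do**
   - Join $X_u$ and $X_v$ whenever they occupy positions $i,j$ of a clique $c$ with $R^c_{ij}\not\supseteq K_u\times K_v$.
   - In each connected component whose sets are not singletons, pick one variable and a uniformly random part of its set.
   - Carry this part through the component along the matchings. Replace each $K_u$ by the part it receives.
5. Assign to $X_u$ the label in $K_u$.

---

If precedence is a total order, step 2 already produces singletons, and the procedure is complete rounding. In general, condition (A3) ensures that step 4 is consistent around cycles.

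**Theorem 2.** *Let $\Gamma$ be admissible and let $B=r\kappa(1+2^h)^{2h}$. Serial rounding assigns label $a$ to $X_u$ with probability $y_u(a)$, and every clique satisfies*

$$\mathbb E\,f_c(\hat{\mathbf x}_c)\le B\sum_sf_c(s)y_c(s).$$

*Moreover, a deterministic polynomial-time algorithm has multiplicative bound $B$.*

Theorems 1 and 2 together give the classification. The analysis follows the principle that a rounding map should preserve zero sets and be Lipschitz [9]. The additional requirement here is that it preserve all marginals exactly. For fixed $\Gamma$, Algorithm 1 uses a number of arithmetic operations that is linear in the size of the MRF.

## 5 Complete Move

We now ask when the LP relaxation can be replaced by one minimum cut. Call a potential *normalized* if it is finite-valued and, in every position, every label occurs in some zero tuple. Every finite-valued potential that vanishes on constant tuples is normalized. This includes distance functions with off-diagonal zeros, and higher-order Potts potentials.

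Suppose that, for some order of the labels, every $Z(f)$ is closed under coordinatewise minimum and maximum. Let $\lambda_{ij}(a)$ be the least neighbor of $a$ in $Z(f)_{ij}$, and define

$$\bar f(s)=f_{\max}\sum_{i,j}\sum_{a\in\mathbf L}[s_i\ge a]\,[s_j<\lambda_{ij}(a)].\tag{4}$$

In the standard graph with one node for each event $x_u\ge a$ [12], each term of (4) is a single arc.

---
**Algorithm 2** *The complete move for normalized potentials.*

**input** An energy function over $\Gamma$, and an order as above.

1. Replace each potential $f$ by $\bar f$.
2. Minimize the resulting energy by one minimum $st$-cut.

---

**Theorem 3.** *For a family $\Gamma$ of normalized potentials, the following are equivalent.*

1. *$\Gamma$ is admissible.*
2. *For some order, every $Z(f)$ is closed under minimum and maximum.*
3. *For some order, every $f\in\Gamma$ has finite submodular distortion.*

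*In this case Algorithm 2 has multiplicative bound $r^2h\kappa$.*

Reordering labels to obtain submodularity was used for exact minimization in [8]. For a distance function $d$, meaning a finite-valued pairwise potential with $d(a,a)=0$, we obtain a converse to the guarantee of the complete move in [20].

**Corollary 1.** *Assume P ≠ NP and the unique games conjecture. For all $h$ and $B$ there is a number $S$ with the following property. If a distance function on $h$ labels admits multiplicative bound $B$ in polynomial time, then its submodular distortion is at most $S$ for some order.*

## 6 Iterative Moves

Without normalization, an admissible family need not have a suitable order. One could still hope to mimic serial rounding by iterating moves. We rule this out for the following class of algorithms on finite-valued pairwise potentials.

A *label-based move-making algorithm* first replaces each $f$ by a finite non-negative surrogate $\tilde f$ with the same zeros, possibly $f$ itself. It has any number of moves. Each move specifies:

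- for each label $a$, an ordered list $I_a$ of distinct labels that contains $a$;
- for each $f$ and each pair $(a,b)$, a submodular function on $I_a\times I_b$ that is at least $\tilde f$ and equals $\tilde f$ at $(a,b)$.

The move lets a variable with current label $a$ choose from $I_a$. It minimizes the energy in which each edge uses the overestimate for its current labels. The class includes expansion and swap moves [5], and the complete and interval moves of [20]. It does not include algorithms that combine several labelings, such as hierarchical moves.

Let $\mathbf L=\mathbb Z_5$, and let $W_k$ be the ordered window $(k,k+1,k+2)$. Define $f_k(a,b)=0$ if $a,b\in W_k$ and $a$ is not after $b$ in $W_k$, and $f_k(a,b)=1$ otherwise. Let $\Gamma_5$ consist of $f_0,\dots,f_4$ and the Potts potential $p(a,b)=[a\ne b]$.

**Theorem 4.** *The family $\Gamma_5$ is admissible. However, for every label-based move-making algorithm there are an energy function over $\Gamma_5$ and a labeling that no move changes and that violates (1) for every $B$.*

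## 7 Discussion

Under the stated complexity assumptions, the existence of a multiplicative bound depends only on where the potentials are zero and where they are finite, and it is decidable. For normalized potentials, the complete move of [20] reaches every case that any efficient algorithm can reach. For the remaining potentials, rounding is strictly stronger than label-based moves.

We have not determined the best value of the bound, and the constant in Theorem 2 is exponential in $h^2$. Can it be made polynomial in $h$, as in Theorem 3? Can moves that combine several labelings handle every admissible family with few minimum cuts?

## Appendix A: Proof of Theorem 1

A *gadget* is an energy function $G\ge0$ with a tuple of terminal variables, such that every labeling with $G=0$ has zero clique cost. It *enforces* the set of terminal tuples of these labelings.

The relations $Z(f)$ and $F(f)$ are enforced by cliques of weight 1 and 0. Subsets are enforced by infinite unary costs, and equality by identifying variables. Adding gadgets enforces a conjunction, and forgetting terminals enforces a projection. Hence every definable relation is enforceable.

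Suppose that $G$ enforces $T\neq\emptyset$, and let $\varphi$ be a sum of finite unary functions of the terminals. For large $M$, the gadget $MG+\varphi-\min_T\varphi$ enforces the set of minimizers of $\varphi$ on $T$.

**Lemma 1.** *If (A1) or (A2) fails, then $\{(a,b),(b,a),(b,b)\}$ is enforceable for some labels $a\ne b$.*

*Proof.* For ordered pairs of distinct labels, write $(a,b)\approx(a',b')$ if $\{(a,a'),(b,b')\}$ is enforceable. This is an equivalence relation, and it is preserved when both pairs are reversed.

Let an enforceable relation $T$ contain $(a,a')$ and $(b,b')$ but not $(a,b')$. Restricting $T$ to $\{a,b\}\times\{a',b'\}$ and minimizing $[x=b]-[x'=b']$ shows that $(a,b)\approx(a',b')$.

Call $T$ *bad* if, in addition, $(b,a')\in T$ and $(a,b)\approx(b,a)$. Then $(a',b')\approx(b,a)$. Composing the restriction of $T$ with $\{(a',b),(b',a)\}$ gives the required relation. It therefore suffices to find a bad relation.

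Set $\sigma=0$ on the diagonal and on each class of $\approx$ that equals its own reverse. Give each other class and its reverse opposite nonzero signs. If no relation is bad, this $\sigma$ satisfies (A2).

Now suppose that (A1) fails. Take a definable $R$ of least arity with a tuple $s\notin R$ whose binary projections all lie in those of $R$. The arity is at least 3. By minimality, for each $i$ there is a label $e_i\ne s_i$ such that replacing $s_i$ by $e_i$ gives a tuple of $R$.

Restrict coordinate $i$ to $\{s_i,e_i\}$ for $i\le3$ and to $s_i$ for $i>3$. Minimizing the number of coordinates that differ from $s$ enforces

$$\{(e_1,s_2,s_3),\ (s_1,e_2,s_3),\ (s_1,s_2,e_3)\}.$$

Fixing each coordinate $i$ in turn to $s_i$ gives $(e_1,s_1)\approx(s_2,e_2)\approx(e_3,s_3)\approx(s_1,e_1)$. The projection on the first two coordinates is therefore bad. ∎

**Failure of (A1) or (A2).** Scale the gadget of Lemma 1 so that all its positive values are at least 2. Given a graph, create one variable per vertex, with cost 0 for $a$, cost 1 for $b$, and infinite cost otherwise. Put a copy of the gadget on each edge.

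A vertex cover of size $\tau$ gives a labeling of energy $\tau$. Conversely, consider a labeling of energy $E$ in which $k$ gadgets are positive. The vertices labeled $b$, together with one end of each of these $k$ edges, form a cover of size at most $E-k$. So every optimal labeling has $k=0$, and hence zero clique cost. By (1), an algorithm with a finite bound finds a minimum vertex cover.

**Failure of (A3).** We use the following result [14, 21]. Under the unique games conjecture, for every $q\ge2$ and every $K$ there is an $\varepsilon>0$ for which the following problem is NP-hard. Given a weighted system of equations $z_v-z_u\equiv k\pmod q$, decide whether some assignment violates at most an $\varepsilon$ fraction of the weight, or every assignment violates more than a $K\varepsilon$ fraction. In the notation of [14], the two violated fractions have orders $1-\rho$ and $\sqrt{1-\rho}$ as $\rho\to1$.

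Take a link that violates (A3), and identify $a_i$ with $i\in\mathbb Z_q$. For $0\le k<q$, concatenate $q+k$ copies of its chain, and restrict the ends of every copy to $\{a_0,\dots,a_{q-1}\}$. A copy has zero cost only if it advances by one, and it can stay in place at finite cost. So the concatenation has minimum energy zero when its ends differ by $k$. Otherwise its minimum energy lies between positive constants $c_1$ and $c_2$.

Replace each equation by this construction, scaled by its weight. All unary costs are non-negative, so (1) gives $Q(\hat{\mathbf x})\le B\,Q(\mathbf x^*)$. This decides the above problem for $K=Bc_2/c_1$. ∎

## Appendix B: Proof of Theorem 2

Throughout this appendix $\Gamma$ is admissible. We first establish the structure of definable relations. Lemmas 2 and 3 are in the spirit of the product-or-bijection theorems of [3, 6].

**Lemma 2.** *Let $D$ be irreducible, and let a definable $R\subseteq D\times D'$ span $(D,D')$. If $R$ is connected, then $R=D\times D'$.*

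*Proof.* First suppose that any two labels of $D$ have a common neighbor. Apply (A1) to the relation of $|D|$-tuples that have a common neighbor. It follows that some $a'$ is adjacent to all of $D$.

Suppose that the neighborhood $N$ of some $b'\in D'$ is not all of $D$. For $a\in D\setminus N$ and $b\in N$, the relation contains $(a,a')$, $(b,b')$ and $(b,a')$ but not $(a,b')$. By (A2), $\sigma(a,b)=\sigma(a',b')\ne0$ for all such $a$ and $b$. This contradicts irreducibility, so $R=D\times D'$.

In general, let $T=R\circ R^{-1}$. This relation is reflexive and symmetric on $D$, and connectivity gives $T^{2^k}=D\times D$ for some $k$. Apply the first case successively to $T^{2^{k-1}},\dots,T$, and finally to $R$. ∎

Call an equivalence relation *proper* if it has at least two classes.

**Lemma 3.** *(i) An irreducible set with at least two labels has a coarsest proper definable equivalence relation.*

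*(ii) Let $D,D'$ be irreducible, and let a definable $R\subsetneq D\times D'$ span them. Then both sets have at least two labels, and there is a bijection $P\mapsto P'$ between their parts with $R\subseteq\bigcup_PP\times P'$.*

*Proof.* (i) Equality is proper, and the join of two definable equivalence relations is definable. So it suffices to show that the join of two proper ones, $\alpha$ and $\beta$, is proper.

If it is not, then $\alpha\circ\beta$ is connected. By Lemma 2, every $\alpha$-class meets every $\beta$-class. Choose two classes of each, and for $i,j\in\{0,1\}$ choose a label $e_{ij}$ in the $i$-th $\alpha$-class and the $j$-th $\beta$-class. Applying (A2) to $\alpha$ and to $\beta$ gives

$$\sigma(e_{00},e_{11})=\sigma(e_{01},e_{10}),\qquad\sigma(e_{00},e_{11})=\sigma(e_{10},e_{01}).$$

Hence $\sigma(e_{00},e_{11})=0$. Now compose $\alpha$ and $\beta$ with the middle label restricted to $\{e_{00},e_{01},e_{11}\}$. The result contains $(e_{11},e_{11})$, $(e_{00},e_{00})$ and $(e_{00},e_{11})$ but not $(e_{11},e_{00})$. By (A2), $\sigma(e_{11},e_{00})\ne0$, a contradiction.

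(ii) By Lemma 2, $R$ is disconnected. Its components induce proper definable equivalence relations on $D$ and on $D'$. So the neighbors of each $a\in D$ lie in one part of $D'$. Grouping the labels of $D$ by this part gives a proper definable equivalence relation, which must refine the parts of $D$. Thus the neighbors of each part of $D'$ lie in one part of $D$. The symmetric statement also holds, and together they give the bijection. ∎

Let $R$ be a definable binary relation. Call $S\subseteq R$ *saturated* if $(a,a'),(b,b')\in S$ and $(a,b'),(b,a')\in R$ imply $(a,b'),(b,a')\in S$. The relation $R$ itself is saturated. By (A2), every saturated $S$ satisfies

$$(a,a'),(b,b')\in S\ \text{ and }\ \{(a,b'),(b,a')\}\not\subseteq S\quad\Longrightarrow\quad\sigma(a,b)=\sigma(a',b').\tag{5}$$

**Lemma 4.** *Let a saturated $S$ span $(D,D')$. If $C,C'$ are layers of $D,D'$ and $S$ meets $C\times C'$, then $S$ spans $(C,C')$. Moreover, $S$ spans the pair of first layers.*

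*Proof.* All neighbors are taken in $D$ or $D'$. Let $N\ne\emptyset$ consist of the labels of $C$ that have a neighbor in $C'$. Take $a\in N$ with a neighbor $a'\in C'$, and $b\in C\setminus N$ with a neighbor $b'$. Since $(b,a')\notin S$, equation (5) gives $\sigma(a,b)=\sigma(a',b')$. The right side is $1$ if $b'$ is in a later layer than $C'$, and $-1$ if it is in an earlier one.

So $C\setminus N$ splits into two sets $N^-$ and $N^+$. Labels of $N^-$ precede all of $N$ and have all their neighbors before $C'$. Labels of $N^+$ follow all of $N$ and have all their neighbors after $C'$. By (5), $N^-$ also precedes $N^+$. Since $C$ is irreducible, both sets are empty. The same argument applies to $C'$.

For the last claim, take $(a,a'),(b,b')\in S\cap(D\times D')$ with $a$ and $b'$ in the first layers. If neither pair joins the first layers, then $\sigma(a,b)=1$ and $\sigma(a',b')=-1$. By (5), $(a,b')\in S$. So $S$ meets the product of the first layers in every case. ∎

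Next we establish the properties of $\mu_D$. A *coupling on $S$* of two non-negative vectors is a non-negative matrix supported on $S$ that has these vectors as its marginals.

**Lemma 5.** *(i) Every positive entry of $\mu_D$ is at least $2^{1-|D|}$.*

*(ii) If $\operatorname{supp}\mu_D\subseteq E\subseteq D$, then $\mu_E=\mu_D$.*

*(iii) If a saturated $S\subseteq R$ spans $(D,D')$, then $\mu_D$ and $\mu_{D'}$ have a coupling on $S$.*

*Proof.* We use induction on $|D|$. Let $C$ be the first layer of $D$.

(i) If $C$ has $m$ parts, each has at most $|D|-m+1$ labels, and $1/m\ge2^{1-m}$.

(ii) If $C$ is a singleton, it is also the first layer of $E$. Otherwise $C\cap E$ meets every part of $C$. Let $\alpha$ be the equivalence relation whose classes are these parts. It spans $(C,C\cap E)$, so by Lemma 4 every layer of $C\cap E$ meets every part of $C$.

Suppose that $C\cap E$ has two distinct layers. Pick $a,a'$ in one part of $C$ and $b,b'$ in another, with $a,b'$ in the earlier layer and $a',b$ in the later one. Then (A2) for $\alpha$ gives $1=\sigma(a,b)=\sigma(a',b')=-1$, a contradiction.

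So $C\cap E$ is irreducible, and it is the first layer of $E$. By Lemma 3(ii) applied to $\alpha\cap(C\times E)$, its parts are the sets $P\cap E$. By induction, $\mu_{P\cap E}=\mu_P$.

(iii) Let $C'$ be the first layer of $D'$. By Lemma 4, $S$ spans $(C,C')$. If $R\supseteq C\times C'$, then $S\supseteq C\times C'$ by saturation, and the product coupling works. Otherwise $R$ matches the parts of $C$ and $C'$, and $S$ spans each matched pair. Average the couplings given by induction. ∎

**Lemma 6.** *Let $y,y'$ be distributions whose trajectories have supports $D(t),D'(t)$.*

*(i) If $y$ and $y'$ have a coupling on a definable relation $R$, then so do $\mu_{D(t)}$ and $\mu_{D'(t)}$ for every $t\in[0,1)$.*

*(ii) The set of times with $\mu_{D(t)}\ne\mu_{D'(t)}$ has measure at most $\frac12(1+2^h)^{2h}\|y-y'\|_1$.*

*Proof.* (i) Let $J$ be the set of times at which $y(t)$ and $y'(t)$ have a coupling on $R$. It is closed in $[0,1)$ and contains 0.

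For $t\in J$, take a coupling $\pi$ whose support $S$ is maximal. Moving a small mass from $(a,a')$ and $(b,b')$ to $(a,b')$ and $(b,a')$ preserves the marginals. Hence $S$ is saturated. It spans $(D(t),D'(t))$, so Lemma 5(iii) gives a coupling $\nu$ of $\mu_{D(t)}$ and $\mu_{D'(t)}$ on $S$.

For all small $\delta>0$, the matrix $\pi-\delta\nu$ is non-negative and couples $y(t+\delta)$ with $y'(t+\delta)$. Thus $J$ contains an interval to the right of each of its points. Therefore $J=[0,1)$, and $\nu$ exists at every time.

(ii) Divide $[0,1)$ into at most $2h$ phases on which both supports are constant. Call a phase *bad* if $\mu_D\ne\mu_{D'}$. Let $\Delta(t)$ be $\|y-y'\|_1$ plus twice the time spent in bad phases before $t$. Then $\|y(t)-y'(t)\|_1\le\Delta(t)$.

In a bad phase, one of $\mu_D,\mu_{D'}$ charges a label outside $D\cap D'$. Otherwise both would equal $\mu_{D\cap D'}$ by Lemma 5(ii). This label has mass zero in one trajectory, so its mass in the other is at most $\Delta$ when the phase begins. By Lemma 5(i), the phase lasts at most $2^{h-1}\Delta$. It therefore multiplies $\Delta$ by at most $1+2^h$. The total bad time is at most half the final value of $\Delta$. ∎

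The next lemma is the only use of (A3) in the analysis.

**Lemma 7.** *Let $D_0,D_1,\dots,D_m=D_0$ be irreducible sets. Let $(Z^k,F^k)$ be basic links such that $Z^k$ spans $(D_{k-1},D_k)$ without containing their product. If $F^1\circ\dots\circ F^m\supseteq\mathrm{id}_{D_0}$, then the composition of the $m$ matchings fixes every part of $D_0$.*

*Proof.* Compose the links, inserting $(\mathrm{id}_{D_k},\mathrm{id}_{\mathbf L})$ at both ends and at every junction. The result $(Z,F)$ has $F\supseteq\mathrm{id}_{D_0}$. Each label of $D_0$ has a successor under $Z$, and all its successors lie in the image of its part under the composed matching.

Suppose that some part is moved. On the union of the moved parts, $Z$ is a digraph without loops in which every vertex has a successor. A shortest directed cycle has length at least 2, and there are no other arcs between its vertices. This contradicts (A3). ∎

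We can now prove the theorem.

**The procedure is well defined.** We maintain two invariants:

- $\mu_{K_u}$ has support $K_u$. Hence $K_u$ is irreducible, and each of its parts $P$ satisfies $\operatorname{supp}\mu_P=P$.
- $R^c_{ij}$ spans $(K_u,K_v)$ whenever $X_u,X_v$ occupy positions $i,j$ of $c$.

Initially $\mu_{K_u}=\mu_{D_u(t)}$ by Lemma 5(ii), which gives the first invariant. The second holds for intact cliques by definition. For the other cliques it follows from Lemma 6(i), because $y_c$ gives a coupling of $y_u$ and $y_v$ on $F(f_c)_{ij}$.

By Lemma 3(ii), each edge in step 4 carries a matching of parts. Consider a closed walk from $X_u$. Every label of $K_u$ survived pruning, so it extends to a labeling of finite energy. Hence the composition of the relations $F(f_c)_{ij}$ along the walk contains $\mathrm{id}_{K_u}$. By Lemma 7, the part received by a variable does not depend on the route.

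A relation that contains $K_u\times K_v$ spans any pair of nonempty subsets, and a matching relation spans matched parts. So both invariants persist. The loop ends after fewer than $h$ rounds. At that point $\hat{\mathbf x}_c$ satisfies every binary projection of $R^c$, and (A1) gives $\hat{\mathbf x}_c\in R^c$.

**Marginals.** Given the past, each round replaces a non-singleton $K_u$ by a uniformly random part. So $\mu_{K_u}$ is a martingale, and $\hat x_u$ has distribution $\int_0^1\mu_{D_u(t)}\,dt=y_u$.

**Clique costs.** An intact clique has potential zero. Any other clique has potential at most $f_{\max}$, where $f=f_c$. Let $\varepsilon$ be the mass of $y_c$ outside $Z(f)$. We claim that

$$\Pr(c\text{ is not intact})\le r(1+2^h)^{2h}\varepsilon.\tag{6}$$

This is trivial if $\varepsilon=1$. Otherwise, condition $y_c$ on $Z(f)$, and let $y'_i$ be the $i$-th marginal of the result. If $X_u$ is in position $i$, then $\|y_u-y'_i\|_1\le2\varepsilon$.

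Let $D'_i(t)$ be the support of the trajectory of $y'_i$. By Lemma 6(i), $\mu_{D'_i(t)}$ and $\mu_{D'_j(t)}$ have a coupling on $Z(f)_{ij}$ for all $i$, $j$ and $t$. So $c$ is intact whenever $\mu_{D_u(t)}=\mu_{D'_i(t)}$ in every position. Lemma 6(ii) and a union bound give (6). Since $f_{\max}\varepsilon\le\kappa\sum_sf(s)y_c(s)$, the bound on $\mathbb E\,f_c(\hat{\mathbf x}_c)$ follows.

**The deterministic algorithm.** Pruning takes polynomial time by (A1). Let $\mathbf y$ minimize (2). Its value is at most $U(\mathbf x^*)+BV(\mathbf x^*)$ for every labeling $\mathbf x^*$. By the above, this value also bounds the expectation over $t$ of

$$\sum_u\sum_a\theta_u(a)\mu_{K_u}(a)+\sum_{c\text{ not intact}}w_c(f_c)_{\max}.$$

The sets $K_u$ of step 2 are constant on each of at most $nh$ time intervals, so we can choose the best $t$. In step 4, choose in each component the part that minimizes the first sum. This sum then never increases, and the output satisfies (1). ∎

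## Appendix C: Proof of Theorem 3 and Corollary 1

**Statement 1 implies statement 2.** Every $F(f)_{ij}$ contains $\mathrm{id}_{\mathbf L}$. By Lemma 7, we can therefore order the parts of all irreducible sets so that every matching induced by a relation $Z(f)_{ij}$ preserves the order. Define a total order $<_D$ on each set $D$ as follows. Compare two labels first by layer, then by part, and then recursively within their common part.

Let $R=Z(f)_{ij}$ span $(D,D')$. Suppose that $R\cap(D\times D')$ contains $(a,a')$ and $(b,b')$ but not $(a,b')$. We claim that $a<_Db$ if and only if $a'<_{D'}b'$. We use induction on $|D|$, with three cases.

- *Neither $a,b$ nor $a',b'$ share a layer.* Both comparisons are given by $\sigma$, and (A2) applies.
- *Exactly one pair shares a layer.* By symmetry, let $a,b$ share the layer $C$. Let $C'$ be the layer of $a'$, and let $N$ be the set of neighbors of $b'$ in $C$. Then $b\in N$ and $a\notin N$. By Lemma 4, each $e\in C\setminus N$ has a neighbor $e'\in C'$. For each $g\in N$, (A2) gives $\sigma(e,g)=\sigma(e',b')=\sigma(a',b')\ne0$. This contradicts the irreducibility of $C$.
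- *Both pairs share layers.* By Lemmas 4 and 3, $R$ matches the parts of these layers. If $a,b$ are in different parts, the claim holds because the matching preserves order. Otherwise it holds by induction.

Since $f$ is normalized, we may take $D=D'=\mathbf L$. If two members $(a,a'),(b,b')$ of $R$ are ordered oppositely in their two coordinates, the claim puts both $(a,b')$ and $(b,a')$ in $R$. So every $Z(f)_{ij}$ is closed under minimum and maximum. By (A1), so is $Z(f)$.

**Statement 2 implies statement 1.** All definable relations are closed under minimum and maximum. The median gives (A1), and the sign of the order gives (A2). The coordinatewise minimum of the arcs of a cycle is a loop, which gives (A3).

**Statements 2 and 3 are equivalent.** The zeros of a non-negative submodular function are closed under minimum and maximum, so statement 3 implies statement 2.

Conversely, each term of (4) is submodular. We show that $\bar f$ vanishes exactly on $Z(f)$. Let $s\in Z(f)$ and $s_i\ge a$. Taking the minimum of $(s_i,s_j)$ and $(a,\lambda_{ij}(a))$ shows that $s_j\ge\lambda_{ij}(a)$. Hence $\bar f(s)=0$.

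If $\bar f(s)=0$, then $(s_i,s_j)$ is the maximum of $(s_i,\lambda_{ij}(s_i))$ and $(\lambda_{ji}(s_j),s_j)$. So it lies in $Z(f)_{ij}$ for all $i,j$, and $s\in Z(f)$ by (A1).

The sum in (4) has at most $r^2h$ terms, so $f\le\bar f\le r^2h\kappa f$. This gives statement 3. Algorithm 2 minimizes the overestimated energy exactly, so the same inequalities give its multiplicative bound. ∎

**Proof of Corollary 1.** Suppose that $d_1,d_2,\dots$ all admit the bound $B$, while their least distortions over all orders tend to infinity. Pass to a subsequence with a common zero set $R_0$, on which the ratio of any two positive entries converges in $[0,\infty]$.

Group two entries into one level if their limiting ratio is positive and finite. Let $R_j$ consist of $R_0$ and the $j$ lowest levels, with $R_m=\mathbf L^2$. Let $\Gamma$ consist of the normalized potentials $g_j(s)=[s\notin R_j]$ for $j<m$.

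If $\Gamma$ is admissible, consider $\sum_j(\max_{R_{j+1}}d_N)\,\bar g_j$. This is a submodular overestimate of $d_N$ whose distortion stays bounded as $N\to\infty$, a contradiction.

So one of the reductions of Appendix A applies to $\Gamma$. In it, replace $g_j$ by $d_N/\min_{s\notin R_j}d_N(s)$. This function is at least $g_j$, and it tends to zero on $R_j$. Energies can only increase, so the lower bounds in both reductions remain valid.

*Vertex cover.* Use cubic graphs, on which some ratio $1+\gamma$ with $\gamma>0$ is NP-hard [1]. For large $N$, every clique in an optimal labeling lies in its relation $R_j$. Otherwise some gadget costs at least 2, and we could put one of its ends in the cover and reset the three incident gadgets at cost $1+o(1)$. So the optimal clique cost is $o(1)$ per edge. A cover has at least one third as many vertices as there are edges. Hence (1) gives a $(1+o(1))$-approximation, which is impossible for large $N$.

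*Equations.* Each $R_j$ is reflexive, so a copy of the chain can stay in place while paying only unary costs. A violated equation therefore costs at most a constant independent of $N$, and a satisfied one costs $o(1)$. Fix $K$ larger than $B$ times the ratio of the upper and lower constants, fix the corresponding $\varepsilon$, and let $N$ be large. The algorithm for $d_N$ then decides the NP-hard problem. ∎

## Appendix D: Proof of Theorem 4

**Admissibility.** Set $\sigma(a,b)=1$ if $b-a\in\{1,2\}$, and extend it by antisymmetry. Let $a\sqcap b$ and $a\sqcup b$ be the earlier and the later of two labels under $\sigma$. On each window these operations are the minimum and the maximum. So they preserve all definable relations.

This gives (A2). It also gives (A1), since $((a\sqcap b)\sqcup(b\sqcap e))\sqcup(a\sqcap e)$ is a majority operation.

For (A3), suppose that the relation $Z$ of a link contains a cycle of length at least 2. Consider its first factor that is not contained in the identity. If this factor is $\mathbf L^2$, then $Z$ is a product, so it has loops on the cycle. Otherwise the factor confines the cycle to a window, and the minimum of the arcs of the cycle is a loop.

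**The instance.** Fix the surrogates, and let $\eta$ be their least positive value. Choose $a\ne b$ minimizing $m=\tilde p(a,b)$. Let $e=(a+b)/2$ in $\mathbb Z_5$, so that $\sigma(a,e)=-\sigma(b,e)\ne0$.

For each pair $(s,s')\in\mathbf L^2$, create two variables of *type* $(s,s')$, with *start* $s$ and *target* $s'$. Their unary cost is 0 on $s$, it is $1/100$ on $s'$ if $s'\ne s$, and it is infinite elsewhere. Add the following edges:

- For each $k$ and each ordered pair of distinct variables whose start pair and target pair are both zeros of $f_k$, add a *heavy* edge $f_k$ of weight at least $\max\{1,2m/\eta\}$.
- Add one Potts edge of weight 1, from a variable of type $(a,e)$ to one of type $(b,e)$.

The start labeling has energy 1, and the target labeling has energy $2/5$. Any positive clique cost is at least 1, so optimal labelings have zero clique cost. Hence the start labeling violates (1) for every $B$.

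Consider any move from the start labeling, whose overestimated clique cost is $m$. We show that no candidate of finite energy has a smaller overestimated clique cost. The unary costs then make the start labeling the unique minimizer.

Suppose that $\mathbf x$ has overestimated clique cost below $m$. Then the unweighted overestimate of every heavy edge is below $\eta/2$ at $\mathbf x$. In particular, every heavy edge takes a zero of its potential.

**Every variable takes its target.** By the choice of $m$, the two ends of the Potts edge have equal labels, so both switch to $e$.

Call a type $(s,s')$ *rising* if $\sigma(s,s')=1$ and *falling* if $\sigma(s,s')=-1$. There are heavy edges $f_k$ from type $(k,k+1)$ to type $(k,k+2)$, and from type $(k,k+2)$ to type $(k+1,k+2)$. On each of them, switching only the first variable violates $f_k$. These edges form a directed cycle through all rising types. So if one rising variable switches, all do.

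Negating the labels and reversing the edges gives the same conclusion for falling variables. The Potts edge has one end of each kind. Hence $\mathbf x$ is the target labeling, and every list contains all five labels.

**Every variable moves in the same direction.** The *direction* of a type $(s,s')$ with $s'\ne s$ records whether $s'$ is after or before $s$ in $I_s$. If the ends of an edge have opposite directions, submodularity of its overestimate $g$ gives

$$g(\text{start})+g(\text{target})\ge g(\text{only the first switches})+g(\text{only the second switches}).$$

For the heavy edges used above, the left side is below $\eta$ and the right side is at least $\eta$. For the Potts edge, the left side is below $2m$ and the right side is at least $2m$. So all types have the same direction. After reversing all lists if necessary, each label $s$ is first in $I_s$.

**The contradiction.** Let $g$ be the overestimate of $f_0$ for the current labels $(1,1)$. Every zero of $f_0$ is the target pair of a heavy edge with start pair $(1,1)$. So $g<\eta/2$ on all zeros of $f_0$.

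If 0 is before 2 in $I_1$, the minimum of the zeros $(0,0)$ and $(1,2)$ in the list order is $(1,0)$. Otherwise, the minimum of the zeros $(2,2)$ and $(0,1)$ is $(2,1)$. In both cases the minimum is not a zero of $f_0$, so $g$ is at least $\eta$ there. Since $g\ge0$, this contradicts submodularity. ∎
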